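# Limit Laws for Match-Length Entropy Estimates and Random Suffix Trees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The standard string-matching estimates of the entropy rate $H$ divide $\log n$ by an average of $n$ overlapping match-lengths. We find their limit distribution for exponentially $\psi$-mixing sources on countable alphabets. These include memoryless sources, and Markov and hidden Markov sources driven by a finite, irreducible, aperiodic chain. If the entropy is finite, the sum of the match-lengths is asymptotically Normal. So are the size and path length of the suffix tree, and the number of distinct subwords of the sample. Under a second moment condition, the estimates differ from the unobservable quantity $-n^{-1}\log p(X_1,\ldots,X_n)$ by a deterministic term of size $O(1/\log n)$ and a random term of size $o_P(n^{-1/2})$. The path length then has variance $(\sigma^2/H^4+o(1))\,n\log^2 n$, where $\sigma^2$ is the varentropy rate. For equiprobable symbols the variance is asymptotic to $n$ times an explicit periodic function of $\log n$. For memoryless sources we also give a bias correction that attains the optimal logarithmic rate under each higher moment condition.

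**Key Words:** Entropy estimation; match lengths; suffix trees; central limit theorem; rates of convergence.

## 1 Introduction

Let $\{X_t\}$ be a stationary source on a countable alphabet $\mathcal X$, with unknown entropy rate $H$. Write $X_i^j=(X_i,\ldots,X_j)$. For a word $w$ of length $|w|$ let $p(w)=\mathbf P\{X_1^{|w|}=w\}$, and put
$$\imath_n=-\log p(X_1^n),\qquad H^{(r)}=\mathbf E(\imath_1^r).$$
(All logarithms are natural.) Let $\mathrm{lcp}(i,j)$ be the length of the longest common prefix of $X_i^\infty$ and $X_j^\infty$. We study the estimates
$$\widehat H_n=\frac{\log n}{\bar L_n},\qquad \bar L_n=\frac1n\sum_{i=1}^nL_i,\tag{1}$$
for the following two classical choices of the match-lengths $L_i$.

**Two-sided matches.** Here $L_i=1+\max\{\mathrm{lcp}(i,j):1\le j\le n,\ j\ne i\}$. This is Grassberger's estimate [10]. The sum $n\bar L_n$ is the external path length of the (uncompressed) suffix tree of the first $n$ suffixes.

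**Increasing window.** Here $L_i=1+\max\{\mathrm{lcp}(i,j):1\le j<i\}$ and $L_1=1$. A weighted form of this estimate, which we also cover, appears in [20] and is still used as a benchmark [8][22].

Consistency is known under various conditions [25][20][23], and it fails for some ergodic sources [25]. Our question is how the error is distributed.

For a *single* match-length the answer is in [19], and for memoryless sources on countable alphabets it is in Antos and Kontoyiannis [2]. The latter obtain a Normal error of order $(\log n)^{-1/2}$ when $H^{(2)}<\infty$, and the same order in $L^2$ when $H^{(4)}<\infty$. Johnson [18] treats averages of return times of non-overlapping blocks. The averages (1) are harder, because neighboring matches overlap and every part of the sample is also the database for other parts. Gao, Kontoyiannis and Bienenstock [8] examine such averages through heuristics and simulation, and use a bootstrap for standard errors.

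The same gap exists in the analysis of algorithms. Tries built from $n$ *independent* strings satisfy central limit theorems [14][21][16]. For suffix trees and match-lengths, the means are known [15][6][17][27], and there are second-order results for words of one given length [24][7][1]. To our knowledge, neither the asymptotic variance nor the limit law of the path length has been found, even for fair coin tosses.

Section 2 proves asymptotic Normality for every exponentially $\psi$-mixing source of finite entropy. We reduce the problem to an occupancy scheme with independent random sets, and estimate all the terms of its Hoeffding decomposition.

Section 3 identifies the fluctuations. If $H^{(2)}<\infty$, then with the deterministic centering $H_n=\log n/\mathbf E\bar L_n$,
$$\widehat H_n-H_n=\frac{\imath_n}{n}-H+o_P(n^{-1/2}).\tag{2}$$
Thus, to first order, the estimates fluctuate exactly like the ideal code length, which is computed from the true distribution. It also follows that the analogy between suffix trees and independent tries fails for the variance, by a factor of order $\log n$. Equiprobable symbols, for which $\imath_n$ is constant, are treated separately.

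Section 4 concerns the centering. We show that $H_n-H=O(1/\log n)$, and that this order is attained, so $H_n$ cannot be replaced by $H$ in (2). We then reduce the bias for memoryless sources. The proofs of the lemmas are in the Appendix.

## 2 Asymptotic Normality of Match-Length Sums

Throughout, $X_1$ is not constant and the source is *exponentially $\psi$-mixing*. This means that, for some $C_0,c_0>0$ and all $d\ge0$,
$$|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|\le\psi(d)\mathbf P(A)\mathbf P(B),\qquad \psi(d)=C_0e^{-c_0d},\tag{3}$$
whenever $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t>d)$. Memoryless sources satisfy (3). So do irreducible aperiodic finite Markov chains of any order [3], with forbidden transitions allowed. Condition (3) is preserved by memoryless channels, so it also holds for the corresponding hidden Markov sources.

For a nonempty word $w$, let $N_w$ count the positions $1\le i\le n$ at which $w$ starts. We consider
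$$S_n=\sum_w(\alpha N_w+\beta)\mathbf 1\{N_w\ge2\}$$
in three cases:

- $(\alpha,\beta)=(1,0)$, where $S_n=n\bar L_n-n$ for two-sided matches;
- $(\alpha,\beta)=(1,-1)$, where $S_n=n\bar L_n-n$ for the increasing window;
- $(\alpha,\beta)=(0,1)$, where $S_n$ counts the internal nodes of the suffix tree other than the root.

The letters $C,c$ denote positive constants that do not depend on $n$, and $n$ is large. The notation $\widetilde O$ hides a fixed power of $\log n$.

**Lemma 1** *(i) $p(uv)\le Cp(u)p(v)$. If $w$ is a subword of $w'$, possibly empty, then $p(w')\le Ce^{-c(|w'|-|w|)}p(w)$. In particular $H>0$.*

*(ii) For $i\ne j$, $l\ge1$ and $0<\eta\le1$,*
$$\mathbf P\{X_i^{i+l-1}=X_j^{j+l-1},\ p(X_i^{i+l-1})\le\eta\}\le C\sqrt\eta .$$

*(iii) If $u,v$ are the words emitted on two adjacent intervals, their defect $\delta=\log[p(uv)/(p(u)p(v))]$ satisfies $\delta\le C$ and $\mathbf P\{\delta<-x\}\le e^{-x}$.*

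*(iv) If the $U_i$ are functions of the source on disjoint intervals, then $\mathbf{Var}(\sum U_i)\le C\sum\mathbf{Var}(U_i)$. If instead $U_i$ is a function of $X_i^{i+l-1}$, the same bound holds with $Cl$ in place of $C$.*

By (i), along a strictly nested sequence of words, at most $C$ of the numbers $\log p(w)$ fall in any unit interval. Summing along such a sequence therefore gives
$$\sum_w\min\{(np(w))^{1/2},(np(w))^{-1/2}\}\le C.\tag{4}$$

Put $s=\log n$ and $\Lambda=\lceil C_1s\rceil$, with $C_1$ so large that $\psi(\Lambda)\le n^{-20}$, and $p(w)\le n^{-20}$ whenever $|w|\ge\Lambda/2$. Define
$$\lambda_{i,l}=np(X_i^{i+l-1}),\qquad \tau_i=\max\{l\ge0:\lambda_{i,l}\ge1\}.$$
Then $\tau_i<\Lambda/2$.

Let $f(0)=0$, $f(1)=-\alpha$, and $f(k)=\beta$ for $k\ge2$, so that the summand of $S_n$ equals $\alpha N_w+f(N_w)$. Write $\nabla f(k)=f(k+1)-f(k)$. For $r\ge1$ the function $\nabla^rf$ vanishes on $\{2,3,\ldots\}$, and its mean under the Poisson$(\lambda)$ distribution is
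$$\chi_r(\lambda)=(-1)^re^{-\lambda}[(\alpha+\beta)(r-\lambda)-\beta].$$
Finally, set $\Psi_i=\sum_{l=1}^\Lambda\chi_1(\lambda_{i,l})$.

**Theorem 1** *Suppose that $H^{(1)}<\infty$. In each of the three cases, $\mathbf{Var}(S_n)\ge cn$ for large $n$, and*
$$\frac{S_n-\mathbf ES_n}{\sqrt{\mathbf{Var}(S_n)}}\to N(0,1)\quad\text{in distribution.}$$
*Moreover,*
$$\mathbf{Var}\Big(S_n-\sum_{i=1}^n\Psi_i\Big)=O(n).\tag{5}$$

The proof rests on two propositions about an occupancy scheme, which we now construct.

### 2.1 Independent blocks

Fix an integer $D\ge6$. Put $b=\Lambda^D$ and $K=\lfloor n/(b+2\Lambda)\rfloor$, so that $Kb=n(1+O(\Lambda/b))$. For $k\le K$, the $k$th *block* consists of the $b+\Lambda-1$ symbols starting at position $(k-1)(b+2\Lambda)+1$.

Let $\mathcal I$ be the family of the $b\Lambda$ intervals with left end in $[1,b]$ and length between $1$ and $\Lambda$. For a block $Y$, write $Y_I$ for its word on $I$, and put
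$$W(Y)=\{Y_I:I\in\mathcal I\},\qquad \lambda_I=np(Y_I).$$
Let $W_k$ be this set for the $k$th block, and define
$$M_w=\#\{k:w\in W_k\},\qquad T=\sum_wf(M_w).$$

By (3), the joint law of the blocks has density between $(1-\psi(\Lambda))^K$ and $(1+\psi(\Lambda))^K$ with respect to the product law. They can therefore be coupled with independent blocks so that the two agree outside an event of probability $O(n^{-19})$. For statistics of size $O(n\Lambda)$ the resulting change is negligible in $L^2$. We accordingly treat the $W_k$ as i.i.d.

Write $q(w)=\mathbf P\{w\in W_1\}$ and $q(w,w')=\mathbf P\{w,w'\in W_1\}$. Call $w$ *rare* if $p(w)\le\pi_n$, where $\pi_n=\Lambda^2/K=\widetilde O(1/n)$. A word of length at most $\Lambda$ that is not rare has $Kq(w)\ge\Lambda^2$ and $np(w)\ge b\Lambda^2$. We will often use the fact that a binomial variable $B$ with mean $\mu$ satisfies
$$\mathbf P\{B\le2\}\le4\mathbf E(2^{-B})\le4e^{-\mu/2}.\tag{6}$$

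**Lemma 2** *We have $\mathbf{Var}(S_n-T)=o(n)$ and $\mathbf ES_n=\alpha n\Lambda+\mathbf ET+O(n\Lambda^2/b)$.*

The first proposition obtains Normality from the sparsity of second differences. This idea is due to Chatterjee [4]; we implement it with martingales.

**Proposition 1** *If $\mathbf{Var}(T)\ge cn$, then $(T-\mathbf ET)/\sqrt{\mathbf{Var}(T)}\to N(0,1)$ in distribution.*

PROOF. Let $z=b\Lambda$. Let $W_k'$ be independent copies of the $W_k$, and let $\Delta_k$ denote a statistic minus its value when $W_k$ is replaced by $W_k'$. The martingale differences of $T$ are $d_k=\mathbf E\{\Delta_kT\mid W_1,\ldots,W_k\}$, and $|d_k|\le Cz$.

Put $Q=\sum_kd_k^2$. Then $|\Delta_jQ|\le Cz^2+Cz\sum_{k>j}|\Delta_jd_k|$, and for $k>j$,
$$\Delta_jd_k=\mathbf E\{\Delta_j\Delta_kT\mid W_j',W_1,\ldots,W_k\}.$$
For nonnegative variables $a_k$ and increasing $\sigma$-fields $\mathcal G_k$, the dual form of Doob's maximal inequality gives $\|\sum\mathbf E(a_k\mid\mathcal G_k)\|_2\le2\|\sum a_k\|_2$. So it is enough to bound $\sum_{k>j}|\Delta_j\Delta_kT|$.

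A word contributes to $\Delta_j\Delta_kT$ only if it lies in $W_j\cup W_j'$, in $W_k\cup W_k'$, and in at most one other $W_l$. Let $B_w$ and $B_w'$ count the indices $l\ne j$ with $w\in W_l$ and $w\in W_l'$, respectively. Then
$$\sum_{k>j}|\Delta_j\Delta_kT|\le C\sum_{w\in W_j\cup W_j'}(2+B_w')\mathbf 1\{B_w\le2\}.$$
Given $W_j$ and $W_j'$, the variables $B_w,B_w'$ are independent binomials with the same mean. By (6), each of the at most $2z$ summands has conditional $L^2$ norm at most $C$. Hence $\|\Delta_jQ\|_2\le Cz^2$.

The Efron–Stein inequality [26] now gives
$$\mathbf{Var}(Q)\le\tfrac12\sum_j\mathbf E(\Delta_jQ)^2=\widetilde O(n).$$
Since $\mathbf EQ=\mathbf{Var}(T)\ge cn$, the normalized differences tend to zero uniformly and the sum of their squares tends to one in probability. These two conditions imply the martingale central limit theorem [11, Theorem 3.2]. □

### 2.2 The components of the variance

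Expanding $f(M_w)$ as a multilinear function of the indicators gives the orthogonal decomposition of Hoeffding [12]:
$$T-\mathbf ET=\sum_{r=1}^KT_r,\qquad T_r=\sum_{|A|=r}\sum_wc_r(w)\prod_{k\in A}\big(\mathbf 1\{w\in W_k\}-q(w)\big).$$
Here $A\subset\{1,\ldots,K\}$ and $c_r(w)=\mathbf E\nabla^rf(\mathrm{Bin}(K-r,q(w)))$. By (6),
$$|c_r(w)|\le C_re^{-Kq(w)/2}.\tag{7}$$
Write $V_r=\mathbf{Var}(T_r)$. To evaluate these variances we need to know how two independent blocks $Y,Y'$ can share rare words.

A *match* is a pair $(I,d)$ such that $I,I+d\in\mathcal I$, the word $Y_I$ is rare, and $Y'_{I+d}=Y_I$. There is a *conflict* if two matches $(I,d),(I',d')$ have $d\ne d'$ or $I\cap I'=\emptyset$. Call $Y$ *tame* if

- no word of probability at most $n^{-1/4}$ occurs twice in $Y$, and
- $p(uv)\ge n^{-1/8}p(u)p(v)$ for every subword $uv$ of $Y$.

**Lemma 3** *A block is tame with probability $1-\widetilde O(n^{-1/8})$. Given a tame $Y$, the probability of a conflict is at most $n^{-3/2}$. For tame $Y$ and any $I,I'\in\mathcal I$ carrying rare words,*
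$$Kq(Y_I,Y_{I'})=\big(1+O(\Lambda/b)\big)\lambda_{I\cup I'}\mathbf 1\{I\cap I'\ne\emptyset\}+\widetilde O(n^{-1/2}).\tag{8}$$
*For tame $Y$, fixed $r\ge1$ and all $I\in\mathcal I$,*
$$c_r(Y_I)=\chi_r(\lambda_I)+O\big((\Lambda/b)e^{-\lambda_I/2}\big)+\widetilde O(n^{-1/2}).\tag{9}$$

**Lemma 4** *If $H^{(1)}<\infty$, the overshoots $\imath_{\tau_1+1}-s$ are tight as $n$ varies. If $H^{(2)}<\infty$, then $\mathbf E\tau_1=s/H+O(1)$.*

**Proposition 2** *Suppose that $H^{(1)}<\infty$.*

*(a) $\mathbf{Var}(T_1-\sum_{i\le n}\Psi_i)=o(n)$.*

*(b) For each fixed $r\ge2$, with the sum taken over $I,I'\in\mathcal I$,*
$$V_r=\frac K{r!}\,\mathbf E\sum_{I\cap I'\ne\emptyset}\lambda_{I\cup I'}^{r-1}\,\chi_r(\lambda_I)\chi_r(\lambda_{I'})+o(n).$$

*(c) $\sum_{r\ge2}\binom r2V_r\le Cn$.*

*(d) $V_2\ge cn$.*

PROOF. Let $\mathbf E_k$ denote integration over $W_k$, and put
$$h_r=\sum_{w\in W_1\cap\cdots\cap W_r}c_r(w).$$
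The term of $T_r$ indexed by $A=\{1,\ldots,r\}$ is $\prod_{k\le r}(1-\mathbf E_k)h_r$. Let $Y,Y'$ be the first two blocks.

(a) In a tame block the rare words are distinct, and by (7) the other words are negligible. So (9) gives $h_1=\sum_{I\in\mathcal I}\chi_1(\lambda_I)+O(\Lambda^2)$. In any block the difference is $O(b\Lambda)$. Summed over the $K$ independent blocks, the differences have variance $O(K\Lambda^4)=o(n)$.

This accounts for all but $n-Kb=O(n\Lambda/b)$ of the $\Psi_i$. By Lemma 1(iv), the sum of the remaining ones has variance $O(n\Lambda^4/b)=o(n)$.

(b) We first show that, for fixed $t\ge1$ and every block,
$$\sum_{I\cap I'\ne\emptyset}\lambda_{I\cup I'}^t\,e^{-(\lambda_I+\lambda_{I'})/8}\le C_tb.\tag{10}$$
Group the terms by $J=I\cup I'$. For any $y>0$, Lemma 1(i) gives
$$\sum_{I\subset J}e^{-\lambda_I/8}\le\sum_{k\ge0}(k+1)\exp(-c\lambda_Je^{ck})\le C_y\lambda_J^{-y}.$$
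Taking $y=t/2\pm1/4$ bounds the contribution of $J$ by $C_t\min\{\lambda_J^{1/2},\lambda_J^{-1/2}\}$. There are $b$ possible left ends of $J$, so (10) follows from (4).

Next, by Cauchy–Schwarz, (7), and the bound $\sum_wq(w)\le b\Lambda$,
$$\mathbf E(\mathbf E_kh_r)^2\le b\Lambda\sum_wc_r(w)^2q(w)^{r+1}=\widetilde O(K^{-r}),\qquad k\le r.$$
Centering $h_r$ in all its arguments lowers its second moment by at most the sum of these $r$ quantities. Hence
$$V_r=\binom Kr\mathbf E(h_r^2)+\widetilde O(1).\tag{11}$$
Integrating over $W_2,\ldots,W_r$ gives
$$K^{r-1}\mathbf E(h_r^2)=\mathbf E\sum_{w,w'\in W(Y)}c_r(w)c_r(w')\,[Kq(w,w')]^{r-1}.$$
Each summand is bounded, by (7), so blocks that are not tame contribute $\widetilde O(n^{-1/8})$. Terms involving a word that is not rare are $O(e^{-\Lambda^2/4})$, both here and in the formula of (b). In the remaining terms we substitute (8) and (9). By (10) the total error is $O(\Lambda)$. Since $K\Lambda=o(n)$, this proves (b).

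(c) Let $M_w^-$ count the indices $k\ge3$ with $w\in W_k$. The statistic $\sum_{w\in W_1\cap W_2}\nabla^2f(M_w^-)$ differs from $T$ by terms that each ignore $W_1$ or $W_2$. The projection $(1-\mathbf E_1)(1-\mathbf E_2)$ removes such terms. Therefore, by (6),
$$\begin{aligned}\sum_r\binom r2V_r&=\binom K2\|(1-\mathbf E_1)(1-\mathbf E_2)T\|_2^2\\&\le CK\,\mathbf E\sum_{w,w'\in W(Y)}Kq(w,w')\,e^{-K(q(w)+q(w'))/4}.\end{aligned}$$
As in (b), only tame blocks and rare words matter. For these, (8) and (10) bound the sum by $Cb$.

(d) By (11) it suffices to prove that $\mathbf P\{h_2\ge1\}\ge cb^2/n$. We show that one slightly overlong match forces $h_2\ge1$.

In our three cases $\chi_2(\lambda)$ equals $(2-\lambda)e^{-\lambda}$, $e^{-\lambda}$ and $(1-\lambda)e^{-\lambda}$. Each of these is nonnegative on $[0,1]$, is at least $1/4$ on $[0,1/2]$, and has absolute value at most $C/\lambda$.

Let $m$ be a large constant. For $b/3\le i\le2b/3$, let $I_i$ be the shortest interval starting at $i$ with $\lambda_{I_i}<1$. Let $I_i^m$ be its extension by $m$ symbols on each side. Call $i$ *favorable* if
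$$\lambda_{I_i^{2m}}\ge\exp(-m^{3/2}).$$
The quantity $-\log\lambda_{I_i^{2m}}$ is an overshoot, as in Lemma 4, plus the conditional information of the two added words $u,v$ given $Y_{I_i}$. By Lemma 1(i), the conditional law of $(u,v)$ is at most $Cp(u)p(v)$. Bounding its entropy by its cross-entropy with $p(u)p(v)$, we see that the conditional information has mean at most $Cm$. For large $m$, each $i$ is thus favorable with probability at least $1/2$.

Suppose that $i$ is favorable and $I_i^m\subset J\subset I_i^{2m}$. By Lemma 1(i), at least $m^2-C$ intervals $I\subset J$ have $\lambda_I\le1/2$. Now consider the intervals $I\subset J$ that start $k$ places after the left end of $J$ and have $\lambda_I>1$. They are nested, and they satisfy $\lambda_I\ge c\exp(ck-m^{3/2})$. The sum of $1/\lambda_I$ over them is therefore at most $C\min\{1,\exp(m^{3/2}-ck)\}$. Summing over $k$, we get
$$\sum_{I\subset J}\chi_2(\lambda_I)\ge\tfrac14(m^2-C)-Cm^{3/2}\ge2\tag{12}$$
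for large $m$.

Fix a tame $Y$, a favorable $i$, and a shift $|d|\le b/4$. Let $E_{i,d}$ be the event that $Y'_{t+d}=Y_t$ for all $t\in I_i^m$, and that the maximal interval $J\supset I_i^m$ of such agreement lies in $I_i^{2m}$. By Lemma 1(i), for large $m$,
$$\mathbf P(E_{i,d}\mid Y)\ge(1-Ce^{-cm})\,p(Y_{I_i^m})\ge\frac{\exp(-m^{3/2})}{2n}.$$
If $E_{i,d}$ occurs without a conflict, the common rare words are exactly the rare $Y_I$ with $I\subset J$. Then (7), (9) and (12) give $h_2\ge1$.

Without a conflict, $d$ and $J$ are unique, so at most $m+1$ of the events $E_{i,d}$ occur. Hence
$$\mathbf P\{h_2\ge1\mid Y\}\ge\frac1{m+1}\sum_{i\text{ favorable}}\ \sum_{|d|\le b/4}\Big(\frac{\exp(-m^{3/2})}{2n}-n^{-3/2}\Big).$$
Averaging over tame $Y$ completes the proof. □

PROOF OF THEOREM 1. By Proposition 2(d), $\mathbf{Var}(T)\ge cn$. Proposition 1 then shows that $T$ is asymptotically Normal, and Lemma 2 transfers both facts to $S_n$. The bound (5) follows from Lemma 2 and Proposition 2(a),(c). □

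**Remark.** Our definitions read a few symbols beyond $X_n$. Counting only occurrences inside $X_1^n$ changes $S_n$ by at most $2\max_{i<j\le n}\mathrm{lcp}(i,j)^2$, which is $O(\log^2n)$ in $L^2$ by Lemma 1. None of our results is affected. With this convention and $(\alpha,\beta)=(1,-1)$, the number of distinct nonempty subwords of $X_1^n$ is $n(n+1)/2-S_n$. So Theorem 1, and Theorems 2 and 3 below, also give the limit law and variance of this *complexity index*, whose mean was studied in [17].

## 3 Entropy Estimation: The Fluctuations

### 3.1 General sources

**Theorem 2** *Suppose that $H^{(2)}<\infty$. Then $\sigma^2=\lim_n\mathbf{Var}(\imath_n)/n$ exists and is finite. For both kinds of match-lengths,*
$$\mathbf{Var}\Big(n\bar L_n+\frac{\log n}{H^2}\,\imath_n\Big)=o(n\log^2n).\tag{13}$$
*Consequently,*
$$\mathbf{Var}(n\bar L_n)=\Big(\frac{\sigma^2}{H^4}+o(1)\Big)n\log^2n,$$
*the expansion (2) holds, and*
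$$\sqrt n\,(\widehat H_n-H_n)\to N(0,\sigma^2)\quad\text{in distribution.}$$

We need two more lemmas. Part (ii) of the first is a version of the central limit theorem for information, which goes back to [13].

**Lemma 5** *Suppose that $H^{(2)}<\infty$, and let $\ell=\lfloor s/H\rfloor$.*

*(i) Cut $X_1^n$ at fixed positions into $k$ words $w_1,\ldots,w_k$. Then $\mathbf{Var}(\imath_n+\sum_j\log p(w_j))\le Ck$.*

*(ii) The limit $\sigma^2$ exists and is finite, and $(\imath_n-nH)/\sqrt n\to N(0,\sigma^2)$ with convergence of the first two moments.*

*(iii) $\mathbf{Var}(\tau_1+\imath_\ell/H)=o(s)$.*

**Lemma 6** *For every fixed $A>0$,*
$$\frac{\mathbf ES_n}n=\mathbf E\sum_{l\ge1}\Phi(\lambda_{1,l})+O(s^{-A}),\qquad \Phi(\lambda)=\alpha-(\alpha+\beta)e^{-\lambda}+\beta\,\frac{1-e^{-\lambda}}\lambda .$$

PROOF OF THEOREM 2. Here $\alpha=1$. We have $|\chi_1(\lambda)+\mathbf 1\{\lambda<1\}|\le C\min\{\lambda,1/\lambda\}$. By (4), $\Psi_i+\Lambda-\tau_i$ is therefore a bounded function of $X_i^{i+\Lambda-1}$. Lemma 1(iv) and (5) give
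$$\mathbf{Var}\Big(S_n-\sum_{i\le n}\tau_i\Big)=O(ns).$$
Put $Z_i=-\log p(X_i^{i+\ell-1})$. By Lemma 1(iv) and Lemma 5(iii),
$$\mathbf{Var}\Big(\sum_{i\le n}(\tau_i+Z_i/H)\Big)=o(ns^2).$$

Split $\sum_{i\le n}Z_i$ according to the residue of $i$ modulo $\ell$. The intervals in one class tile an interval that differs from $[1,n]$ by fewer than $\ell$ symbols at each end. By Lemma 5(i),(ii) and Lemma 1(iii), the sum over that class differs from $\imath_n$ by a variable of variance $O(n/\ell+\ell)$. Adding the $\ell$ standard deviations gives
$$\mathbf{Var}\Big(\sum_{i\le n}Z_i-\ell\,\imath_n\Big)=O(ns).$$
Since $\ell/H=s/H^2+O(1)$, the three displays prove (13) and the variance formula.

We also have $|\Phi(\lambda)-\mathbf 1\{\lambda\ge1\}|\le C\min\{\lambda,1/\lambda\}$. So Lemma 6, (4) and Lemma 4 yield
$$\mathbf E\bar L_n=s/H+O(1).\tag{14}$$
In particular $\bar L_n/s\to1/H$ in probability. Substituting (13) in the identity
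$$\widehat H_n-H_n=-\frac{s\,(\bar L_n-\mathbf E\bar L_n)}{\bar L_n\,\mathbf E\bar L_n}\tag{15}$$
and using Lemma 5(ii), we obtain (2) and the Normal limit. □

**Remark.** For a memoryless source on a finite alphabet, $\sigma^2$ is also the limiting variance of the plug-in estimate; see [2]. If such a source is not uniform, a trie of $n$ independent strings has path length variance of order $n\log n$; see [21] and the references there. The suffix tree has an extra logarithm because each symbol enters about $(\log n)/H$ match-lengths.

**Remark.** The weighted estimate $[n^{-1}\sum_{i=2}^nL_i/\log i]^{-1}$ for the increasing window also satisfies (2), with its own centering $H+O(1/\log n)$. Indeed, summation by parts gives
$$\sum_{i=2}^n\frac{L_i}{\log i}=\frac{n\bar L_n}{\log n}+\sum_{k=2}^{n-1}k\bar L_k\Big(\frac1{\log k}-\frac1{\log(k+1)}\Big)-\frac1{\log2}.$$
By Theorem 2 the middle sum has standard deviation $O(\sqrt n/\log n)$. By (14) the whole expression has mean $n/H+O(n/\log n)$.

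### 3.2 Equiprobable symbols

A memoryless source has $\sigma^2=0$ exactly when it is uniform on a finite set. The higher components $V_r$ then determine the variance.

**Theorem 3** *Let the $X_t$ be i.i.d. and uniform on $a\ge2$ symbols. Put $\mu_l=na^{-l}$. Let $\epsilon_{jk}=j+k+1$ if $jk=0$, and $\epsilon_{jk}=2$ otherwise. In each of the three cases, $\mathbf{Var}(S_n)=n(v(n)+o(1))$, where*
$$v(n)=\sum_{r\ge2}\frac1{r!}\sum_{l\in\mathbb Z}\mu_l^{r-1}\sum_{j,k\ge0}\epsilon_{jk}\,\chi_r(a^j\mu_l)\chi_r(a^k\mu_l).$$
*The function $v$ is bounded away from zero and infinity, and $v(an)=v(n)$. For both kinds of match-lengths,*
$$\frac{\sqrt n\,\log n}{H^2\sqrt{v(n)}}\,(\widehat H_n-H_n)\to N(0,1)\quad\text{in distribution.}$$

For the increasing window and the complexity index, the formula reduces to
$$v(n)=\sum_{l\in\mathbb Z}\frac{e^{\mu_l}-1-\mu_l}{\mu_l}\sum_{j,k\ge0}\epsilon_{jk}\,e^{-(a^j+a^k)\mu_l}.$$

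PROOF. The $\Psi_i$ are now constant. So Lemma 2 and Proposition 2(a),(c) give $\mathbf{Var}(S_n)=\sum_{r\ge2}V_r+o(n)$.

Let $v_r(n)$ be the $r$th term of $v(n)$. An interval of length $l>j+k$ is the union of exactly $\epsilon_{jk}$ ordered pairs of intersecting intervals of lengths $l-j$ and $l-k$. The corresponding values of $\lambda$ are $\mu_l$, $a^j\mu_l$ and $a^k\mu_l$.

Using $|\chi_r(x)|\le C_rx^{-y}$ with $y=(r-1)/2\pm1/4$, we bound the $(l,j,k)$ term of $v_r(n)$ in absolute value by
$$C_r(j+k+1)\,a^{-(j+k)/4}\min\{\mu_l^{1/2},\mu_l^{-1/2}\}.$$
So the terms with $|l-\log_an|+j+k>R$ have a uniformly small sum when $R$ is large. For fixed $R$ and large $n$, each remaining term occurs in Proposition 2(b) for all but $O(\Lambda)$ of the $b$ left ends. Hence $V_r/n=v_r(n)+o(1)$.

Clearly $v_r(an)=v_r(n)$. Passing to the limit along $n,an,a^2n,\ldots$ and using Proposition 2(c),(d), we get $v_r\ge0$, $v_2\ge c$ and $\sum_r\binom r2v_r\le C$. The tails of $\sum_rV_r/n$ and $\sum_rv_r(n)$ are thus uniformly small, and we may sum over $r$. The limit law follows from Theorem 1 and (15). □

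## 4 Entropy Estimation: The Bias

**Theorem 4** *Suppose that $H^{(2)}<\infty$.*

*(a) For both kinds of match-lengths, $H_n-H=O(1/\log n)$ and*
$$\mathbf E\{(\widehat H_n-H)^2\}=O(1/\log^2n).$$

*(b) For a memoryless source and two-sided matches, $H-H_n\ge c/\log n$ for large $n$. If in addition the distribution of $\imath_1$ is nonarithmetic, then*
$$(H-H_n)\log n\to\gamma H+H^{(2)}/2,$$
*where $\gamma$ is Euler's constant.*

For finite alphabets, the expansion of the mean behind (b) is due to Jacquet and Szpankowski [15].

PROOF. The bound on $H_n-H$ follows from (14). Since $\bar L_n\ge1$, equation (15) and Theorem 2 give $\|\widehat H_n-H_n\|_2=O(s/\sqrt n)$. This proves (a).

For (b), let $U(x)=\sum_{l\ge0}\mathbf P\{\imath_l\le x\}$ be the renewal function. Let $G$ be minus the logarithm of a standard exponential variable, so that $\mathbf EG=\gamma$ and $1-e^{-\lambda}=\mathbf P\{G\ge-\log\lambda\}$. Lemma 6 becomes
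$$\mathbf E\bar L_n=\mathbf EU(s+G)+O(s^{-A})\quad\text{for every }A.\tag{16}$$
Wald's identity gives $U(x)\ge x/H$, which proves the first claim. In the nonarithmetic case, the renewal theorem gives $U(x)-x/H\to H^{(2)}/(2H^2)$. The second claim follows by dominated convergence. □

Higher moments therefore do not improve the rate of $\widehat H_n$. They do help if we estimate the *slope* of $\bar L_k$ against $\log k$. Fix a $C^\infty$ probability density $\kappa$ on the real line, supported in $[1/2,1]$. Using two-sided matches, define
$$\theta_n=-\frac1{\log n}\int_{1/2}^1\kappa'(u)\,\bar L_{\lfloor n^u\rfloor}\,du .$$
Let $H_n^*=1/\theta_n$ if $\theta_n>0$, and $H_n^*=0$ otherwise.

**Theorem 5** *For every real $r\ge2$ and every memoryless source with $H^{(r)}<\infty$,*
$$H_n^*-H=o_P\big((\log n)^{1-r}\big).$$

The estimate does not depend on $r$. The exponent $r-1$ matches the minimax lower bounds of Wyner and Foster [28] for $r=2$, and of Cohen, Kontorovich, Koolyk and Wolfer [5] in general. Those papers attain it with the plug-in estimate, which is inconsistent for the entropy rate once the source has memory. In contrast, (14) and Theorem 2 show that $H_n^*-H=O_P(1/\log n)$ for every source of Theorem 2.

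PROOF. By Theorem 2, $\theta_n$ has standard deviation $O(n^{-1/4})$, so only its mean matters. For $j\ge0$ put
$$J_j(y)=\frac1s\int\kappa^{(j)}\Big(\frac{x-y}s\Big)\,dU(x).$$
For each $j$ this is bounded uniformly in $y$ and $n$. By (16) and Fubini's theorem, $\mathbf E\theta_n=\mathbf EJ_0(G)+O(s^{-A})$ for every $A$. Rounding $n^u$ is harmless, because $t\mapsto\mathbf EU(t+G)$ is Lipschitz. Since $\mathbf P\{|G|>s/4\}=O(n^{-1/4})$, it suffices to estimate $J_0(y)$ uniformly over $|y|\le s/4$.

Set $\kappa^{(-1)}(u)=-\int_u^\infty\kappa$ and $F_j(x)=\kappa^{(j-1)}((x-y)/s)$. These functions vanish for $x\ge2s$. Telescoping along the random walk $\{\imath_l\}$ gives
$$\int[\mathbf EF_j(x+\imath_1)-F_j(x)]\,dU(x)=-F_j(0)=\mathbf 1\{j=0\}.$$
Expand $F_j$ to order $k=\lfloor r\rfloor$. By dominated convergence, the expected remainder is at most
$$C_j\,\mathbf E\min\{(\imath_1/s)^k,(\imath_1/s)^{k+1}\}=o(s^{-r}).$$
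Since $U(2s)=O(s)$, we obtain
$$HJ_j+\sum_{i=2}^k\frac{H^{(i)}}{i!\,s^{i-1}}\,J_{j+i-1}=\mathbf 1\{j=0\}+o(s^{1-r}).$$

If every $J_j$ with $j\ge1$ is $O(s^{-t})+o(s^{1-r})$, this identity gives the same statement with $t+1$ in place of $t$. Starting from $t=0$, finitely many steps show that $J_j=o(s^{1-r})$ for all $j\ge1$. The case $j=0$ then gives $J_0=1/H+o(s^{1-r})$. □

## Appendix

PROOF OF LEMMA 1. (i) The first bound is (3) with $d=0$. Choose $d$ with $(1+\psi(d))\max_xp(x)<1$. Keeping only every $(d+1)$st symbol of a word $u$ gives $p(u)\le Ce^{-c|u|}$. Now apply both bounds to $w'=uwv$.

(ii) Let $d=|j-i|$. If $d\ge l$, the probability is at most $C\sum p(w)^2\le C\eta$, where the sum is over words of length $l$ with $p(w)\le\eta$.

If $d<l$, the repeated word $w$ has period $d$ and is determined by its prefix $u$ of length $d$. The two occurrences together form $uw$. By (i), the words with $p(u)\le\sqrt\eta$ contribute at most $C\sqrt\eta$. There are at most $\eta^{-1/2}$ other words, and each contributes at most $\eta$.

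(iii) The upper bound is (i). For the lower tail, sum $p(uv)<e^{-x}p(u)p(v)$ over the pairs that satisfy it.

(iv) Order the intervals from left to right. By (3), the correlation of $U_i$ and $U_j$ has absolute value at most $\psi(|i-j|-1)$, which is summable. For the second claim, split the indices into residue classes modulo $l$ and use Cauchy–Schwarz. □

PROOF OF LEMMA 2. Words longer than $\Lambda$ contribute at most $\sum_{i\ne j}(\mathrm{lcp}(i,j)-\Lambda)^+$ to $S_n$. By Lemma 1(i),(ii) this is $O(n^{-3})$ in $L^2$. Also $\sum_{|w|\le\Lambda}N_w=n\Lambda$. It remains to control
$$R=\sum_{|w|\le\Lambda}[f(N_w)-f(M_w)],$$
where $M_w$ is computed from the actual blocks of the source.

We have $|R|\le C\Gamma$, where
$$\Gamma=\sum_{|w|\le\Lambda}(N_w-M_w)\mathbf 1\{M_w\le2\}.$$
There are at most $\Lambda/\pi_n\le n$ words in this sum that are not rare, and by (6) their contribution to $\mathbf E\Gamma$ is $o(1)$. For rare words, an occurrence missed by $M_w$ either starts at one of the $n-Kb$ unused positions or repeats an occurrence in the same block. Lemma 1(ii) therefore gives
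$$\mathbf E\Gamma\le\Lambda(n-Kb)+CKb^2\Lambda\sqrt{\pi_n}+o(1)=O(n\Lambda^2/b).$$
This proves the statement about the mean.

For the variance, let $d_t$, $t\le n+\Lambda$, be the martingale differences of $R$ with respect to $\sigma(X_1^t)$. Define $R^{(t)}$ like $R$, but ignoring all occurrences that start in $[t-\Lambda,t+\Lambda]$. This is a function of $X_1^{t-1}$ and $X_{t+\Lambda+1}^\infty$, of size $O(n\Lambda)$. By (3), its conditional means given $X_1^t$ and given $X_1^{t-1}$ differ by $O(n^{-18})$. Hence
$$\|d_t\|_2\le\|R-R^{(t)}\|_2+O(n^{-18}).$$

A word contributes to $R-R^{(t)}$ only if it starts in the deleted interval, and there are $O(\Lambda^2)$ such words. Its contribution is zero if $N_w=M_w$, since the two counts then remain equal. It is also zero if $M_w\ge3$, since the deletion affects at most one block and all four counts are then at least two.

Every other word satisfies $N_w\le3(N_w-M_w)$, and each of its occurrences is deleted for $O(\Lambda)$ values of $t$. Thus $\sum_t(R-R^{(t)})^2\le C\Lambda^3\Gamma$, and $\mathbf{Var}(R)=O(n\Lambda^5/b)=o(n)$. □

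PROOF OF LEMMA 3. The first claim follows from Lemma 1(ii),(iii) and a union bound over $\widetilde O(1)$ choices of intervals.

Fix a tame $Y$ and two candidate matches $(I,d),(I',d')$ that would conflict. If $I+d$ and $I'+d'$ are disjoint, both occur with probability at most $C\pi_n^2$.

Otherwise $d\ne d'$, and both can occur only if they prescribe the same word $v$ on the overlap. Then $v$ occurs twice in $Y$, so $p(v)>n^{-1/4}$. In particular $v$ is neither of the two rare words. After exchanging them if necessary, we have $Y_I=uv$ and $Y_{I'}=vu'$, and $Y'$ must contain $uvu'$ at a specified place. Tameness gives $p(u')\le n^{3/8}\pi_n$, so
$$p(uvu')\le Cp(uv)p(u')\le Cn^{3/8}\pi_n^2.$$
A union bound shows that a conflict has probability $\widetilde O(n^{-13/8})\le n^{-3/2}$.

In the absence of a conflict, $Y_I$ and $Y_{I'}$ both belong to $W(Y')$ exactly when $I\cap I'\ne\emptyset$ and $Y_{I\cup I'}$ appears in $Y'$ under an admissible shift. That shift is then unique. There are between $b-\Lambda$ and $b$ admissible shifts, and each succeeds with probability $p(Y_{I\cup I'})$. Conflicts change the expected number of successful shifts by at most $bn^{-3/2}$. This proves (8).

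Taking $I=I'$, a rare word has
$$(K-r)q(Y_I)=(1+O(\Lambda/b))\lambda_I+\widetilde O(n^{-1/2}).\tag{17}$$
The law $\mathrm{Bin}(K-r,q)$ is within $Kq^2=\widetilde O(1/n)$ in total variation of the Poisson law with the same mean. Since $|\chi_r'(x)|\le C_r(1+x)e^{-x}$, this gives (9). For a word that is not rare, $c_r(Y_I)$ and $\chi_r(\lambda_I)$ are both $O(e^{-\Lambda^2/2})$. □

PROOF OF LEMMA 4. Given $X_1^l$, the next symbol equals $x$ with probability at most $Cp(x)$. Therefore
$$\mathbf P\{\imath_{l+1}-\imath_l>y\mid X_1^l\}\le\rho(y):=\sum_{x\in\mathcal X}\min\{e^{-y},Cp(x)\}.$$
For $j=1,2$, the integral $\int_0^\infty y^{j-1}\rho(y)\,dy$ is finite when $H^{(j)}$ is.

Put $\nu=\tau_1+1$. Every unit interval contains at most $C$ of the $\imath_l$. So, for $y\ge1$,
$$\mathbf P\{\imath_\nu-s>y\}\le\mathbf E\sum_{l:\,\imath_l\le s}\rho(y+s-\imath_l)\le C\int_{y-1}^\infty\rho .$$
This proves tightness. If $H^{(2)}<\infty$, it also gives $\mathbf E\imath_\nu=s+O(1)$.

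The mean of a defect is a relative entropy, even after conditioning on the first word, so it lies in $[0,C]$. Thus $\mathbf E\imath_k$ is subadditive and $\mathbf E\imath_k-C$ is superadditive. It follows that
$$\mathbf E\imath_k=kH+O(1).\tag{18}$$

By the chain rule, taken from right to left, $-\log p(X_{l+1}^{l+k})$ is a sum of $k$ nonnegative terms. The $j$th is a function of $X_{l+j}^{l+k}$ with mean at most $H^{(1)}$. Conditioning on $X_1^l$ changes that mean by at most $\psi(j-1)H^{(1)}$. Together with (18) and the bound on the defect, this yields
$$\mathbf E(\imath_{l+k}\mid X_1^l)=\imath_l+kH+O(1),$$
uniformly in $l$, $k$ and $X_1^l$. Apply this at the stopping time $l=\nu$, with $k=\Lambda-\nu$, and take expectations. The result is $H\,\mathbf E\nu=\mathbf E\imath_\nu+O(1)$. □

PROOF OF LEMMA 5. (i) Merge adjacent words in pairs, and repeat until one word remains. The variable in question is minus the sum of the defects of all the merges. Round $j$ has at most $k2^{1-j}$ merges, on disjoint intervals. By Lemma 1(iii),(iv), their sum has standard deviation at most $C\sqrt k\,2^{-j/2}$. Now sum over $j$.

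(ii) By (i), each $\imath_k$ has finite variance. Fix $k$ and cut the source into words of length $k$. Their informations form a stationary, square-integrable, exponentially $\psi$-mixing sequence. For such a sequence, the variance of a partial sum divided by its length converges, and the central limit theorem holds with that limiting variance, possibly zero [13]. Let $\sigma_k^2$ be the limit per source symbol.

By (i), the centered sum of these informations over $[1,n]$, divided by $\sqrt n$, is within $Ck^{-1/2}+o(1)$ of $(\imath_n-\mathbf E\imath_n)/\sqrt n$ in $L^2$. Hence $\{\sigma_k\}$ is a Cauchy sequence. Letting $k\to\infty$ and using (18) proves the claim.

(iii) We follow Ghosh's argument for sample quantiles [9]. Put
$$A_n=\frac{\tau_1-\ell}{\sqrt\ell},\qquad B_n=\frac{\ell H-\imath_\ell}{H\sqrt\ell}.$$
Fix a real $x$ and let $l=\lceil\ell+x\sqrt\ell\,\rceil$. Then $A_n\ge x$ if and only if $\imath_l\le s$. By (ii) and Lemma 1(iii), $\imath_l-\imath_\ell=(l-\ell)H+O_P(\ell^{1/4})$, so
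$$\frac{s-\imath_l}{H\sqrt\ell}=B_n-x+o_P(1).$$
Using this on a fine finite grid of values of $x$, together with the tightness of $B_n$, we get $A_n-B_n\to0$ in probability.

Lemma 1(i) gives $|\tau_1-\ell|\le C(1+|\imath_\ell-s|)$, so $A_n^2\le C(1+B_n^2)$. By (ii) the $B_n^2$ are uniformly integrable. Hence $A_n-B_n\to0$ in $L^2$, which proves the claim. □

PROOF OF LEMMA 6. Let $F=\Phi-\alpha$. Then $F(\lambda)$ is the mean of $f(1+B)/(1+B)$ when $B$ is Poisson$(\lambda)$. The functions $F$, $F'$, $\lambda F$ and $\lambda F'$ are all bounded.

The words that are not rare contribute $O(\Lambda/\pi_n)=O(n/b)$ to $\mathbf ET$. For a rare word, size-biasing gives
$$\mathbf Ef(M_w)=Kq(w)\,\mathbf E\frac{f(1+B)}{1+B},\qquad B\sim\mathrm{Bin}(K-1,q(w)).$$
If $w=Y_I$ for a tame $Y$, then (17) and Poisson approximation show that the last expectation is $F(\lambda_I)+O(\Lambda/b)$. If $Y_I$ is not rare, then $F(\lambda_I)=O(1/b)$. Blocks that are not tame are negligible by Lemma 3. Hence
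$$\mathbf ET=K\,\mathbf E\sum_{I\in\mathcal I}F(\lambda_I)+O(K\Lambda^2)=n\,\mathbf E\sum_{l=1}^\Lambda F(\lambda_{1,l})+O(n\Lambda^2/b).$$

Now apply Lemma 2. The terms with $l>\Lambda$ are negligible because $|\Phi(\lambda)|\le C\lambda$. The total error is $O(\Lambda^{2-D})$, and $D$ may be taken as large as we wish. □
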